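\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact e-values for the number of communities\\ in networks with local dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tests for the number of communities usually assume independent edges, so a rejection may reflect nothing more than triadic closure. We consider a much larger null hypothesis: edge weights of rank at most $K$, multiplied by an arbitrary function of the nodes' unlabelled radius-$r$ neighborhoods. It contains the $K$-block model with unknown labels and every exponential random graph model with statistics of range $r$. We prove that under this null, the parity of the matching formed by $K+1$ suitably sampled edges is exactly a fair coin. This gives finite-sample e-values without fitting the null. Against bounded-degree block models with a positive, invertible connectivity matrix, the evidence grows exponentially for every fixed $r$ once $K+1$ linearly independent functions of the labels can be weakly recovered from a thinned network. For two symmetric communities, the test runs in polynomial time and reaches the Kesten--Stigum threshold. For $r=1$ we also give a power guarantee that assumes no model. Finally, for $K=1$ and block models with common expected degree $d>1$, we locate a transition at $r=\log\log n/\log d$. Below it, allowing arbitrary dependence costs only $o(n)$ of the optimal log-evidence, and above it only $o(n)$ remains.
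\end{abstract}

\section{Introduction}

A network can look clustered for two reasons. Its nodes may belong to latent communities, or its edges may attract one another locally, as when people with a common friend become friends. Block models describe the first mechanism, and exponential random graph models (ERGMs) describe the second \cite{frank,snijders}. Either can be mistaken for the other \cite{peixoto}. A practitioner who asks how many communities a network has therefore wants to test
$$
H_0:K\text{ communities plus local dependence}\quad\text{vs.}\quad H_1:\text{more than }K\text{ communities},
$$
preferably without specifying the dependence.

Standard methods for choosing $K$ take the edges to be independent given the labels and are justified asymptotically. This applies to eigenvalue tests \cite{bickel}, to cross-validation \cite{li,chen}, and to the spectral methods that work at bounded degree \cite{blm,sm,dong}. The conditional tests of \cite{karwa} are exact when the labels are known. Finite-sample methods have recently appeared for strategic network formation \cite{gao} and for unnormalized models \cite{dombowsky}, but they start from a specified form of interaction.

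Yanchenko, Williams and Martin \cite{ywm} proposed a route to finite-sample model selection that combines edge sampling with Universal Inference \cite{wrb}. Their work is our starting point, and it leaves three difficulties. The edges must be independent under the null. The null likelihood must be maximized over all labellings. Lastly, power is established only when the average degree is much larger than $\sqrt n\log n$.

We address all three by using the held-out edges differently. Take $K+1$ well-separated edges with the same local surroundings, and reveal their endpoints but not which is matched to which. Rematching them changes no unlabelled neighborhood, so the dependence cancels from the conditional likelihood. The difference between the probabilities of an even and an odd matching is then proportional to a $(K+1)\times(K+1)$ minor of a rank-$K$ matrix, and that minor is zero. Thus the parity is a fair coin, whatever the labels, block parameters and dependence may be. To our knowledge, this gives the first finite-sample test of the number of communities that allows unspecified local dependence. We show that this generality does not move the detection threshold of the symmetric block model, and we determine how long the range of dependence can be before evidence is lost.

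Section \ref{sec:back} defines the models and Section \ref{sec:method} gives the procedure. Section \ref{sec:theory} states the results, which are proved in the Supplemental Materials. Section \ref{sec:conc} concludes.

\section{Background}\label{sec:back}

\subsection{Notation}
Let $A$ be a simple graph on $\{1,\dots,n\}$, identified with its adjacency matrix. We write $[A,i]_r$ for the isomorphism class of the subgraph induced by the nodes within distance $r$ of $i$, rooted at $i$. Fix a \emph{range} $r\ge1$ and put $T_i(A)=[A,i]_r$. The multiset of the $T_i(A)$ is the \emph{census} of $A$.

An edge is \emph{long} if it lies on no cycle of length at most $2r+1$. The \emph{type} of an edge oriented from its tail $u$ to its head $v$ is
$$
\tau(u,v)=\big([A-uv,u]_{r-1},\,[A-uv,v]_{r-1}\big).
$$
For $r=1$, the long edges are those in no triangle, and there is only one type.

For a matrix $M$, $s_k(M)$ is its $k$th largest singular value, $\per M$ its permanent, and $e_k(M)$ the sum of its $k\times k$ principal minors. The abbreviation w.h.p.\ means with probability tending to one.

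\subsection{Random graph models}
We consider laws of the form
\begin{equation}\label{eq:model}
\Pp(A)=f\big(T_1(A),\dots,T_n(A)\big)\prod_{i<j}W_{ij}^{A_{ij}},
\end{equation}
where $W$ is a symmetric matrix with nonnegative entries and $f\ge0$ is any function for which the probabilities sum to one. The null hypothesis $\cN(K,r)$ consists of all such laws with $\operatorname{rank}W\le K$, together with their mixtures.

With $f$ constant, edges are independent with odds $W_{ij}$. Hence $\cN(K,r)$ contains every $K$-block stochastic block model (SBM) with edge probabilities below one, and $\cN(1,r)$ contains the Erd\H os--R\'enyi (ER) model. Degree-corrected and mixed-membership models are included when their product form is placed on the odds. This amounts to normalizing the Poisson likelihood of \cite{ywm} over simple graphs.

The factor $f$ carries the dependence. For $r=1$ it covers stars, triangles, cliques, and the geometrically weighted degree and edgewise shared partner statistics. For $r=2$ it also covers four-cycles and degree correlations. There is no bound on the number or size of the coefficients, and hard constraints are allowed.

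\subsection{Universal Inference}
An e-value is a statistic $E\ge0$ with mean at most one under every null law, so rejecting when $E>1/\alpha$ has level $\alpha$. Its strength against an alternative is measured by $\E\log E$ \cite{grunwald}. Universal Inference divides the held-out likelihood of a fitted alternative by the largest null likelihood. Over $\cN(K,r)$ this maximum ranges over all labellings and all functions $f$. We will instead use the likelihood of a statistic whose null law is known.

\section{Methodology}\label{sec:method}

\subsection{Procedure}
Fix $\gamma\in(0,1)$ and a set of admissible edge types, by default all of them.

\paragraph{Step 1: Edge sampling.}
Place each edge of $A$ in $Z$ independently with probability $\gamma$, and orient it by a fair coin. Put $Y=A-Z$.

\paragraph{Step 2: Form groups.}
For each admissible type, list the long edges of $Z$ with that type in uniformly random order. Split the list into groups of $K+1$, leaving any remainder ungrouped. For a group $g$, let $U_g$ be the graph made of all ungrouped edges of $A$ and all tail--head pairs within each of the other groups. Call $g$ \emph{clean} if its $2K+2$ endpoints are distinct and pairwise at distance greater than $2r$ in $U_g$.

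\paragraph{Step 3: Hide the matchings and bet.}
List the tails of a clean group as $u_1<\dots<u_{K+1}$ and its heads as $v_1<\dots<v_{K+1}$. Its edges are $u_iv_{\sigma_g(i)}$ for some permutation $\sigma_g$. Define
$$
\xi_g=\sgn\sigma_g,\qquad W[g]=(W_{u_iv_j})_{i,j\le K+1}.
$$
Let $\cV$ record $Y$, the ungrouped edges of $Z$, the unclean groups, and the tail set and head set of each clean group. Using $\cV$ and any independent randomness, choose a bet $b_g\in[-1,1]$ for each clean group.

\paragraph{Step 4: Compute the e-value.}
Reject $\cN(K,r)$ if
\begin{equation}\label{eq:E}
E=\prod_{g\text{ clean}}(1+b_g\xi_g)
\end{equation}
exceeds $1/\alpha$.

\medskip
Rewiring edges of equal type comes from the colored configuration model of Bordenave and Caputo \cite{bc}; see also \cite{stamm}. For $K=1$ a rematching is the usual degree-preserving switch, which underlies Graham's tetrad logit \cite{graham}. Testing rank through vanishing minors is classical in factor analysis \cite{drton}.

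\subsection{Example: two versus three communities}
Take $K=2$ and $r=1$, so that groups are triples of edges lying in no triangle. Suppose there are really three blocks, with weight $a$ within blocks and $b<a$ between them, together with triadic closure of any strength. Consider a clean group whose tails represent all three blocks, as do its heads. By Theorem \ref{thm:valid} below, its parity agrees with that of the block-preserving matching with probability
$$
\frac12+\frac{(a-b)^2(a+2b)}{2(a^3+3ab^2+2b^3)}.
$$
The triadic closure does not enter this expression. With only two blocks, no rule based on $\cV$ predicts the parity better than chance.

\subsection{Hyper-parameter selection}
A natural bet is $b_g=\det\hat W[g]/\per\hat W[g]$, where $\hat W$ is a positive matrix fitted to $Y$ by any method. Then \eqref{eq:E} is the split likelihood ratio of the parities. Smaller $\gamma$ improves the fit, while larger $\gamma$ gives more groups. A convex combination of e-values is an e-value, so tuning constants can be averaged over a countable grid at a constant cost in $\log E$.

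\section{Theoretical results}\label{sec:theory}

We begin with the exact law of the parities.

\begin{theorem}\label{thm:valid}
Let $A$ follow \eqref{eq:model}, for any $n$, $r$, $f$ and $W$. Given $\cV$, the parities of the clean groups are independent and
$$
\E(\xi_g\mid\cV)=\frac{\det W[g]}{\per W[g]}.
$$
In particular, they are independent fair signs under every law in $\cN(K,r)$.
\end{theorem}

\begin{corollary}\label{cor:valid}
Under every law in $\cN(K,r)$ and for any bets, $\E E=1$ and $\Pp(E>1/\alpha)\le\alpha$. The smallest $K$ that is not rejected is a $1-\alpha$ lower confidence bound for the rank of $W$.
\end{corollary}

\noindent
The corollary follows by conditioning on $\cV$ and applying Markov's inequality. One can also guess each parity and refer the number of correct guesses to a binomial distribution. A poor estimate of the labels reduces power but cannot affect validity.

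We next study power in the bounded-degree regime.

\begin{assumption}\label{a:sbm}
Given labels $c_i\in\{1,\dots,q\}$, edges are independent with probabilities $B_{c_ic_j}/n$, where $B$ is a fixed symmetric matrix with positive entries. For a fixed positive probability vector $\pi$, either the labels are i.i.d.\ from $\pi$ or block $a$ has exactly $n\pi_a$ nodes.
\end{assumption}

\noindent
Put $d_a=(B\pi)_a$ and $D=\operatorname{diag}(\pi_ae^{-d_a})$. Let $Y_1$ retain each edge of $A$ with a fixed probability $t<1$. Take any algorithm that maps $Y_1$ to vectors $x^1,\dots,x^L\in[-1,1]^n$, such as indicators of estimated communities. Define
$$
H_{ka}=\frac1n\sum_{i:c_i=a}x_i^k,
$$
and let $R$ be the $Lq\times q$ matrix that stacks $H(BD)^jB$ for $j=0,\dots,q-1$. When $B$ is invertible, $s_{K+1}(R)$ is bounded away from zero whenever $s_{K+1}(H)$ is. The latter means that $K+1$ linearly independent functions of the labels, counting the constant, are weakly recovered.

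\begin{theorem}\label{thm:power}
Under Assumption \ref{a:sbm}, fix $K$, $t$, $L$ and $\delta>0$. There are constants $\kappa,c_0>0$ such that, for any sequence of ranges $1\le r\le c_0\log n$, the tuning and bets can be chosen so that
$$
\Pp(\log E_n\ge\kappa^rn)\ \ge\ \Pp\{s_{K+1}(R)\ge\delta\}-o(1).
$$
Here $\kappa^rn\ge\sqrt n$, and $E_n$ is computed in polynomial time from one run of the algorithm.
\end{theorem}

\noindent
For fixed $r$ the evidence is exponential in $n$. Known recovery results now give explicit thresholds. In the symmetric model, the labels are i.i.d.\ uniform and $B$ has diagonal entries $a$ and off-diagonal entries $b\ne a$. Put $d=\{a+(q-1)b\}/q$ and $\lambda=(a-b)/(qd)$. For fixed $q$ and $\lambda$, let $d_*$ be the weak recovery threshold \cite{mss}. This is the degree beyond which some estimator beats random guessing by a constant margin, with probability not tending to zero.

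\begin{corollary}\label{cor:ks}
Under Assumption \ref{a:sbm}, there are $\kappa,c_0>0$ such that the following hold for $1\le r\le c_0\log n$.
\begin{enumerate}
\item[(a)] Consider the symmetric model with $K=1$. If $d<d_*$, every sequence of e-values for $\cN(1,r)$ is bounded in probability. If $d>d_*$, the procedure can achieve $\log E_n\ge\kappa^rn$ with probability not tending to zero. For $q=2$, where $d_*=\lambda^{-2}$, it does so w.h.p.\ and in polynomial time.
\item[(b)] Suppose that the block sizes are exact, all $d_a$ equal $d$, and $B\operatorname{diag}(\pi)$ has $K+1$ simple eigenvalues $\mu$ with $\mu^2>d$. Then a polynomial-time version of the procedure achieves $\log E_n\ge\kappa^rn$ w.h.p.
\end{enumerate}
\end{corollary}

\noindent
In part (a), the threshold for testing against all local ERGMs at once is the same as for testing against ER alone. The condition $\mu^2>d$ in part (b) is the Kesten--Stigum condition.

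Power does not require independent edges either. For $r=1$ it can be stated with no model at all. Given a labelling $c$ with $K+1$ classes, orient the long edges of $A$ in both directions and let $M_A(c)_{ab}$ be the fraction leading from class $a$ to class $b$. Define $M_Y(c)$ in the same way from the long edges of $A$ that fall in $Y$.

\begin{theorem}\label{thm:free}
Let $r=1$ and $\gamma=1/2$, and fix $K$ and $\delta>0$. There are $C_0,\kappa>0$ with the following property. Let $A_n$ be any graphs with $m\ge C_0n$ edges lying in no triangle and maximum degree $\Delta=o(m^{1/3})$. Let $\hat c$ be any labelling computed from those of these edges that fall in $Y$. Then bets based on $\hat c$ give
$$
\Pp\{|\det M_Y(\hat c)|\ge\delta\ \text{ and }\ \log E_n<\kappa m\}\to0.
$$
If $\max_c|\det M_{A_n}(c)|\ge2\delta$, then w.h.p.\ a labelling with $|\det M_Y(\hat c)|\ge\delta$ exists.
\end{theorem}

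Finally, we ask how much evidence is lost by allowing dependence of range $r$. Let $Q_n$ be the law of the SBM graph, and let $\mathcal G_n(r)$ be the supremum of $\E_{Q_n}\log E$ over all e-values for $\cN(1,r)$. Against the single null $P_n=\mathrm{ER}(n,d/n)$, the corresponding supremum is $\mathrm{KL}(Q_n\|P_n)$.

\begin{theorem}\label{thm:range}
Under Assumption \ref{a:sbm}, suppose that the labels are i.i.d.\ and all $d_a$ equal $d>1$. Put $r_n=\log\log n/\log d$ and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $r\le(1-\epsilon)r_n$, then $\mathcal G_n(r)=\mathrm{KL}(Q_n\|P_n)-o(n)$.
\item[(b)] If $r\ge(1+\epsilon)r_n$, then $\mathcal G_n(r)=o(n)$.
\item[(c)] If $r\ge C_1\log n$ for a large enough constant $C_1$, every level-$\alpha$ test of $\cN(1,r)$ has power at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\noindent
For two symmetric communities with $d\lambda^2>1$, Corollary \ref{cor:ks} implies that $\mathrm{KL}(Q_n\|P_n)$ is at least of order $n$, and there are three regimes. Below $r_n$, robustness is free to first order. From there up to a multiple of $\log n$, the log-evidence is sublinear but our test remains consistent. Beyond a larger multiple of $\log n$, communities cannot be distinguished from local dependence.

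\section{Conclusion}\label{sec:conc}

The parity of a few held-out edges removes the labels, the degree parameters and all local dependence from the problem of testing $K$. The resulting e-values are exact in finite samples, and in the symmetric block model they reach the weak recovery threshold.

The method needs long edges, so it gives no evidence when every edge lies on a short cycle. The constant $\kappa$ in Theorem \ref{thm:power} is small because the proof uses a single edge type, and we have not run numerical experiments. Theorem \ref{thm:range}(a) concerns the optimal e-value; we do not claim that \eqref{eq:E} attains its constant. Closing the gap between $c_0$ and $C_1$, and allowing repeated eigenvalues in Corollary \ref{cor:ks}(b), are left open.

\begin{thebibliography}{99}\small
\bibitem{bickel} Bickel, P. and Sarkar, P. (2016). Hypothesis testing for automated community detection in networks. \emph{JRSS B} 78.
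\bibitem{bjr} Bollob\'as, B., Janson, S. and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. \emph{Random Struct. Alg.} 31.
\bibitem{bc} Bordenave, C. and Caputo, P. (2015). Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probab. Theory Relat. Fields} 163.
\bibitem{blm} Bordenave, C., Lelarge, M. and Massouli\'e, L. (2018). Nonbacktracking spectrum of random graphs. \emph{Ann. Probab.} 46.
\bibitem{chen} Chen, F., Roch, S., Rohe, K. and Yu, S. (2021). Estimating graph dimension with cross-validated eigenvalues. arXiv:2108.03336.
\bibitem{djm} Ding, J., Jiang, Y. and Ma, H. (2023). Shotgun threshold for sparse Erd\H os--R\'enyi graphs. \emph{IEEE Trans. Inf. Theory} 69.
\bibitem{dombowsky} Dombowsky, A., Engelhardt, B. and Ramdas, A. (2026). Besag--Clifford e-values for unnormalized testing. arXiv:2603.15845.
\bibitem{dong} Dong, D. and McKenzie, T. (2026). The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672.
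\bibitem{drton} Drton, M., Sturmfels, B. and Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. \emph{Probab. Theory Relat. Fields} 138.
\bibitem{es} Erd\H os, P. and Sachs, H. (1963). Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle} 12.
\bibitem{frank} Frank, O. and Strauss, D. (1986). Markov graphs. \emph{JASA} 81.
\bibitem{gao} Gao, W. Y. and Li, M. (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.
\bibitem{graham} Graham, B. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85.
\bibitem{grunwald} Gr\"unwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. \emph{JRSS B} 86.
\bibitem{karwa} Karwa, V. et al. (2024). Monte Carlo goodness-of-fit tests for degree corrected and related stochastic blockmodels. \emph{JRSS B} 86.
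\bibitem{li} Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. \emph{Biometrika} 107.
\bibitem{mas} Massouli\'e, L. (2014). Community detection thresholds and the weak Ramanujan property. \emph{STOC}.
\bibitem{mns1} Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Relat. Fields} 162.
\bibitem{mns2} Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. \emph{Combinatorica} 38.
\bibitem{mr} Mossel, E. and Ross, N. (2019). Shotgun assembly of labeled graphs. \emph{IEEE Trans. Netw. Sci. Eng.} 6.
\bibitem{mss} Mossel, E., Sly, A. and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
\bibitem{peixoto} Peixoto, T. (2022). Disentangling homophily, community structure, and triadic closure in networks. \emph{Phys. Rev. X} 12.
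\bibitem{snijders} Snijders, T., Pattison, P., Robins, G. and Handcock, M. (2006). New specifications for exponential random graph models. \emph{Sociol. Methodol.} 36.
\bibitem{stamm} Stamm, F., Scholkemper, M., Strohmaier, M. and Schaub, M. (2023). Neighborhood structure configuration models. \emph{ACM Web Conference}.
\bibitem{sm} Stephan, L. and Massouli\'e, L. (2020). Non-backtracking spectra of weighted inhomogeneous random graphs. arXiv:2004.07408.
\bibitem{wrb} Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{PNAS} 117.
\bibitem{ywm} Yanchenko, E., Williams, J. P. and Martin, R. (2026). Universal Inference for model selection on networks. arXiv:2606.30981.
\end{thebibliography}

\clearpage
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{section}{0}
\begin{center}{\Large Supplemental Materials}\end{center}

\begin{enumerate}
\item[S1] Proof of Theorem \ref{thm:valid} (law of the parities)
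\item[S2] Proof of Theorem \ref{thm:power} (bounded-degree power)
\item[S3] Proof of Corollary \ref{cor:ks} (thresholds)
\item[S4] Proof of Theorem \ref{thm:free} (power without a model)
\item[S5] Proof of Theorem \ref{thm:range} (range of dependence)
\end{enumerate}

\section{Proof of Theorem \ref{thm:valid}}

\begin{lemma}\label{lem:rewire}
Cut a set of long edges of $A$ into stubs, giving the stub of $uv$ at $u$ the label $\tau(u,v)$. Join the stubs in pairs, always matching a label $(s,s')$ with a label $(s',s)$. Suppose that every new edge is long in the resulting multigraph $A'$, where loops and double edges count as cycles. Then $T_w(A')=T_w(A)$ for all $w$. Moreover, uncut edges keep their types, and new edges have the types given by their stubs.
\end{lemma}

\subsection*{Main proof}
An outcome of Steps 1 and 2 consists of $A$, the oriented set $Z$, and the groups. Its probability is
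$$
f\big(T_1(A),\dots,T_n(A)\big)\prod_{i<j}W_{ij}^{A_{ij}}\cdot(\gamma/2)^{|Z|}(1-\gamma)^{|Y|}\cdot\frac1J,
$$
where $|\cdot|$ counts edges and $J$ is the number of possible groupings. The number $J$ depends only on how many long held-out edges there are of each type.

Replace the matching of one clean group $g$ by any other matching of its tails to its heads. The rest of the graph is contained in $U_g$. A cycle through an edge of $g$ must include a path in $U_g$ between two distinct endpoints of $g$. So the edges of $g$ are long both before and after the change, and the cycles of length at most $2r+1$ are unchanged.

By Lemma \ref{lem:rewire}, all $T_w$ and all edge types are unchanged. The result is therefore a valid outcome with the same values of $f$, $|Z|$, $|Y|$ and $J$. Cleanliness depends only on the ungrouped edges and the tails and heads of the groups, so $\cV$ is also unchanged.

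Changing one group at a time shows that, given $\cV$, the permutations have joint probability proportional to
$$
\prod_{g\text{ clean}}\ \prod_{i=1}^{K+1}W[g]_{i,\sigma_g(i)}.
$$
They are thus independent, and $\sgn\sigma_g$ has mean $\det W[g]/\per W[g]$. The determinant vanishes when $\operatorname{rank}W\le K$. The conditional law of the parities is then the same for every null law, and hence for mixtures. $\square$

\subsection*{Proof of Lemma \ref{lem:rewire}}
In a ball of radius at most $r$, any edge that is not a bridge lies on a fundamental cycle of a breadth-first tree, and such a cycle has length at most $2r+1$. Long edges are therefore bridges of every such ball that contains them.

Let $G$ be the graph of uncut edges. For $j\le r$, it follows that $[A,w]_j$ is built from $[G,w]_j$ by the following rule. For every cut edge $yz$ with $y$ at $G$-distance $i<j$ from $w$, attach a separate copy of $[A-yz,z]_{j-i-1}$ to $y$ by an edge. For a cut edge $uv$, the ball $[A-uv,u]_j$ is built in the same way, omitting $uv$. The same description holds in $A'$.

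For the stub of $uv$ at $u$, call $[A-uv,u]_j$ its near side and $[A-uv,v]_j$ its far side of radius $j$. We show by induction on $j\le r-1$ that both are the same in $A$ and $A'$. This is trivial for $j=0$. A near side of radius $j$ is built from $G$ and far sides of smaller radius, so it is unchanged. The far side in $A'$ is the near side of the new partner. That near side is unchanged, and it equals the old far side because the labels match.

This proves the claim about new edges. Applying the rule with $j=r$ gives an isomorphism between the two balls around $w$ that is the identity on $[G,w]_r$. The type of an uncut edge $wy$ is determined by this ball with $y$ marked, so it too is unchanged. $\square$

\section{Proof of Theorem \ref{thm:power}}

The following identity is also used in Section S4.

\begin{lemma}\label{lem:average}
Let $N\ge K+1$ oriented edges $e=(u_e,v_e)$ be grouped as in Step 2. Let $\phi(u),\psi(v)\in[-1,1]^p$ be fixed before the grouping, and put
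$$
\hat W_{uv}=\phi(u)^\top\psi(v),\qquad X_g=\det(\hat W_{u_ev_{e'}})_{e,e'\in g},\qquad \Phi=\sum_e\phi(u_e)\psi(v_e)^\top.
$$
Then $X_g=\xi_g\det\hat W[g]$ for clean $g$. The sum $S$ of $X_g$ over all groups satisfies
$$
\E S=\Big\lfloor\frac N{K+1}\Big\rfloor\binom N{K+1}^{-1}e_{K+1}(\Phi),\qquad\operatorname{Var}S\le C(K,p)N.
$$
\end{lemma}

\noindent{\it Proof.}
The first claim follows by permuting columns. Each $X_g$ is a uniformly chosen principal minor of the $N\times N$ matrix $(\hat W_{u_ev_{e'}})$. This matrix has the same nonzero eigenvalues as $\Phi$, which gives the mean. A transposition of the random order changes $S$ by a bounded amount. The martingale that reveals the order therefore has bounded increments, which gives the variance. $\square$

\subsection*{Main proof}
Take $\gamma=\gamma_0^r$ with $\gamma_0\le(1-t)/2$. The constants $C,\kappa_1,\kappa_2$ below do not depend on $\gamma_0$, $r$ or $n$, and $C$ may change from line to line. Since $r\ge1$, constant factors can be absorbed into their $r$th powers. We choose $\gamma_0$ small first and $c_0$ small last. We condition on the labels, whose proportions are $\pi+O(n^{-2/5})$ w.h.p.

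\paragraph{The bets.}
Split $Y$ at random into $Y_1$ and $Y_2$, so that an edge of $A$ falls in them with probabilities $t$ and $\beta=1-t-\gamma$. Run the algorithm on $Y_1$. The only admissible type is the one whose two sides are paths with $r-1$ edges, rooted at an end.

Let $u$ be an endpoint of a held-out edge. Suppose there is a path $u=w_0,\dots,w_\ell$ in $Y_2$ such that $w_0,\dots,w_{\ell-1}$ all have degree two in $A$. It is unique, and we put $h_{k,\ell}(u)=x^k_{w_\ell}$. If there is no such path, put $h_{k,\ell}(u)=0$. With $k\le L$ and $0\le j<q$, define
$$
\phi(u)=\big(h_{k,r-1+j}(u)\big)_{k,j},\qquad\psi(v)=\big(h_{k,r+j}(v)\big)_{k,j},\qquad b_g=\eta\det\hat W[g].
$$
These vectors do not depend on the grouping. The bets are allowed because $\cV$ determines the degrees of $A$.

\paragraph{A variance bound.}
Consider a sum of bounded terms over held-out edges, in which the status of a node pair affects only the terms within distance $2r+2q$ of it. Resampling a pair changes its status with probability at most $C/n$. The number of edges within that distance has second moment at most $C^r$, by comparison with a branching process. By the Efron--Stein inequality, the variance of the sum is at most $nC^r$. The same argument bounds the expected conditional variance given $Y_1$ and $x$.

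\paragraph{The matrix $\Phi$.}
The expected number of edges on cycles of length at most $2r+2q$ is at most $C^r$. Apart from such edges, the entry of $\Phi$ indexed by $(k,j)$ and $(k',j')$ is the sum of $x^k_{w_0}x^{k'}_{w_\ell}$ over paths $w_0,\dots,w_\ell$ of length $\ell=2r+j+j'$ with three properties:
\begin{itemize}
\item edge number $r+j$ lies in $Z$ and points forward;
\item the other edges lie in $Y_2$;
\item the interior nodes have degree two in $A$.
\end{itemize}

The interior nodes must be isolated in $Y_1$, and w.h.p.\ block $a$ contains $n\pi_ae^{-td_a}+O(n^{3/5})$ such nodes. Given $Y_1$, the remaining pairs are independent. A sequence of distinct nodes whose interior is isolated in $Y_1$ therefore has the three properties with conditional probability
$$
\{1+O(\ell n^{-2/5})\}\,\frac\gamma2\,\beta^{\ell-1}\prod_{i=1}^{\ell}\frac{B_{c_{w_{i-1}}c_{w_i}}}n\prod_{i=1}^{\ell-1}e^{-(1-t)d_{c_{w_i}}}.
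$$
Sum over sequences and apply the variance bound. W.h.p., each entry of $\Phi$ is within $n^{2/3}C^r$ of
$$
(\Phi_0)_{(k,j),(k',j')}=\frac{n\gamma}2\,\beta^{\ell-1}\big\{H(BD)^{\ell-1}BH^\top\big\}_{kk'}.
$$

Put $\Sigma=D^{1/2}BD^{1/2}$, and let $\tilde R$ be $R$ with row $(k,j)$ multiplied by $\beta^j$. Then
$$
\Phi_0=\frac{n\gamma}2\,\beta^{2r-1}\,(\tilde RD^{1/2})\,\Sigma^{2r-2}\,(\tilde RD^{1/2})^\top.
$$
This matrix is positive semidefinite because the power of $\Sigma$ is even. The rows of $\tilde RD^{1/2}$ lie in the range of $\Sigma$, on which $\Sigma$ is invertible. So on the event $s_{K+1}(R)\ge\delta$, which we assume from now on, the $(K+1)$th eigenvalue of $\Phi_0$ is at least $n\gamma\kappa_1^r$. The entries of $\Phi_0$ are at most $n\gamma C^r$ in absolute value. For $c_0$ small we conclude that
$$
e_{K+1}(\Phi)\ge\tfrac12(n\gamma\kappa_1^r)^{K+1}.
$$
W.h.p.\ $N\le|Z|\le Cn\gamma$, so Lemma \ref{lem:average} and Chebyshev's inequality give $S\ge2n\gamma\kappa_2^r$.

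\paragraph{Unclean groups.}
Call a held-out edge \emph{crowded} if another held-out edge lies within distance $2r$ of it in $A$. A group $g$ with no crowded edge is clean. Indeed, a path of length at most $2r$ in $U_g$ that starts at an endpoint of $e\in g$ cannot reach another held-out edge. It therefore stays in $A-e$, and it cannot reach the other endpoint of $e$ because $e$ is long.

The number of crowded edges has mean at most $n\gamma^2C^r$. By the variance bound, it is at most $(n\gamma^2+n^{2/3})C^r$ w.h.p. Since $|X_g|\le C$, small $\gamma_0$ and $c_0$ ensure that
$$
\sum_{g\text{ clean}}X_g\ge n\gamma\kappa_2^r.
$$

Finally, take $\eta=\eta_0^r$ with $\eta_0$ small. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$
\log E_n\ge n\gamma(\eta\kappa_2^r-C\eta^2)\ge\tfrac12n(\gamma_0\eta_0\kappa_2)^r.
$$
This proves the theorem with $\kappa=\gamma_0\eta_0\kappa_2/2$, after decreasing $c_0$ so that $\kappa^r\ge n^{-1/2}$. $\square$

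\section{Proof of Corollary \ref{cor:ks}}

\paragraph{Part (a).}
For $d<d_*$, Theorem 1.1 of \cite{mss} states that the SBM and $\mathrm{ER}(n,d/n)$ are mutually contiguous. Since ER belongs to the null, e-values are bounded in probability under ER, and hence under the SBM.

For $d>d_*$, choose $t<1$ with $td>d_*$. Let $x^k$ be the indicator of the $k$th community estimated from $Y_1$. The columns of $H$ sum to $1/q+o(1)$. When the estimator succeeds, some row permutation of $H$ has trace at least $1/q+\epsilon$. A rank-one matrix with column sums $1/q$ has equal columns and trace $1/q$. By compactness, $s_2(H)$ is therefore bounded away from zero. Since $B$ is invertible, Theorem \ref{thm:power} applies.

For $q=2$, weak recovery is impossible when $d\lambda^2<1$ \cite{mns1}. It succeeds w.h.p.\ in polynomial time when $d\lambda^2>1$ \cite{mas,mns2}.

\paragraph{Part (b).}
Write $B=\sum_l\mu_l\varphi_l\varphi_l^\top$, where the $\varphi_l$ are eigenvectors of $B\operatorname{diag}(\pi)$, orthonormal in $L^2(\pi)$. Let $\mu_1,\dots,\mu_{K+1}$ be the eigenvalues in the hypothesis, and choose $t<1$ with $t\mu_k^2>d$ for each of them.

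We use the result of Stephan and Massouli\'e on the unlabelled SBM \cite[Theorem 4]{sm}. W.h.p., for each $k\le K+1$, the non-backtracking matrix of $Y_1$ has an isolated eigenvalue $t\mu_k+o(1)$. Its unit eigenvector $\zeta_k$ has correlation at least $\{1-d/(t\mu_k^2)\}^{1/2}-o(1)$ with the edge vector $(u,v)\mapsto\varphi_k(c_v)$.

Put $y_v=\sqrt n\sum_u\zeta_k(u,v)$, so that $|n^{-1}\sum_vy_v\varphi_k(c_v)|$ is bounded away from zero. With degrees taken in $Y_1$, we have $\sum_vy_v^2/\deg(v)\le n$, and w.h.p.\ $\sum_v\deg(v)^2\le Cn$. H\"older's inequality gives $\sum_v|y_v|^{4/3}\le Cn$. Clipping $y$ at a large constant and rescaling therefore yields $x^k\in[-1,1]^n$ with $|(H\varphi_k)_k|$ bounded away from zero.

Here $D=e^{-d}\operatorname{diag}(\pi)$, so row $(k,j)$ of $R$ equals
$$
e^{-jd}\sum_l\mu_l^{j+1}(H\varphi_l)_k\,\varphi_l^\top.
$$
Because $\mu_k$ is simple, Lagrange interpolation gives a fixed combination of these rows, over $j<q$, that equals $(H\varphi_k)_k\varphi_k^\top$. The vectors $\varphi_1,\dots,\varphi_{K+1}$ are linearly independent. Hence $s_{K+1}(R)$ is bounded away from zero w.h.p., and Theorem \ref{thm:power} applies. $\square$

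\section{Proof of Theorem \ref{thm:free}}

Let $N$ be the number of long held-out edges, so that $N\ge m/3$ w.h.p. Define $M_Z(c)$ from these edges with their sampled orientations. Every block count is a sum of $m$ independent bounded variables. For large $C_0$, Hoeffding's inequality and a union bound over the $(K+1)^n$ labellings show that, w.h.p., the determinants of $M_A(c)$, $M_Y(c)$ and $M_Z(c)$ are within $\delta/2$ of each other for all $c$. This proves the last assertion.

Apply Lemma \ref{lem:average} with $\phi(u)=\psi(u)$ equal to the indicator vector of $\hat c_u$, so that $\Phi=NM_Z(\hat c)$. Let $\omega$ be the sign of $\det M_Y(\hat c)$, and bet $b_g=\eta\omega\det\hat W[g]$. These bets are allowed because $\cV$ determines the triangles of $A$. If $|\det M_Y(\hat c)|\ge\delta$, the lemma gives $\omega S\ge\kappa_1m$ w.h.p., for a constant $\kappa_1>0$.

It remains to discard the unclean groups. Fix a long held-out edge and reveal its group $g$. The other members are drawn uniformly, so with probability $1-O(\Delta^3/m)$ the edges of $g$ are pairwise at distance greater than two. They lie in no triangles, so their endpoints then have disjoint closed neighborhoods in $A-g$.

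Next reveal the groups of the $O(\Delta)$ other held-out edges that touch these endpoints. This draws $O(\Delta)$ further edges. Only $O(\Delta^2)$ edges meet one of the closed neighborhoods or an earlier draw, so with probability $1-O(\Delta^3/m)$ no draw does so. The closed neighborhoods then remain disjoint in $U_g$, which means that $g$ is clean.

The expected number of unclean groups is thus $O(\Delta^3)=o(m)$. Since $|X_g|\le1$, w.h.p.
$$
\log E_n\ge\eta\{\kappa_1-o(1)\}m-\eta^2m.
$$
A small constant $\eta$ completes the proof. $\square$

\section{Proof of Theorem \ref{thm:range}}

The proof rests on two lemmas, stated under the assumptions of the theorem. An \emph{edit} adds or deletes one edge.

\begin{lemma}\label{lem:flex}
If $r\le(1-\epsilon)r_n$, there is a set of typical graphs whose probability tends to one under both $Q_n$ and $P_n$, with the following property. For any typical $A$ and $A'$, one can give $A'$ exactly the census of $A$ by $o(n/\log n)$ edits, uniformly in $A$ and $A'$.
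\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $r=\lceil(1+\epsilon)r_n\rceil$. Let $\rho(A)$ be the largest edit distance, up to isomorphism, between $A$ and a graph with the same census. Then $\E_{Q_n}\rho(A)=o(n)$.
\end{lemma}

\subsection*{Main proof}
Let $\Lambda=Q_n/P_n$. Because $B$ is positive, one edit changes $\log\Lambda$ by at most a constant $C$, and $|\log\Lambda(A)|\le C(n+|A|)$. Let $\mathcal C(A)$ be the set of graphs with the census of $A$, and let $\bar\Lambda(A)$ be the average of $\Lambda$ over this set. Since $P_n$ is constant on $\mathcal C(A)$,
$$
\bar\Lambda(A)=Q_n\{\mathcal C(A)\}/P_n\{\mathcal C(A)\}.
$$

When $W$ has rank one, the product in \eqref{eq:model} depends only on the degrees. So every law in $\cN(1,r)$ is uniform given $(T_1,\dots,T_n)$. As $\Lambda$ is invariant under relabelling, $E^*=\Lambda/\bar\Lambda$ has mean one under the null. The law $\bar\Lambda P_n$ itself belongs to the null, so Jensen's inequality gives $\E_{Q_n}\log(E/E^*)\le0$ for every e-value $E$. Therefore
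$$
\mathcal G_n(r)=\E_{Q_n}\log(\Lambda/\bar\Lambda)=\mathrm{KL}(Q_n\|P_n)-\E_{Q_n}\log\bar\Lambda.
$$

\paragraph{Part (a).}
Fix a typical $A$. Lemma \ref{lem:flex} maps all typical graphs into $\mathcal C(A)$ using at most $h=o(n/\log n)$ edits. This map is at most $n^{O(h)}$-to-one, and it changes $P_n$-probabilities by a factor of at most $n^{O(h)}$. Hence $P_n\{\mathcal C(A)\}\ge e^{-o(n)}$, and so $\log\bar\Lambda(A)\le o(n)$. Atypical graphs contribute at most $o(n)$ to the mean, because $\log\bar\Lambda\le C(n+|A|)$. Finally, $\E_{Q_n}\log\bar\Lambda$ is a Kullback--Leibler divergence and is thus nonnegative.

\paragraph{Part (b).}
The null grows with $r$, so it suffices to take $r=\lceil(1+\epsilon)r_n\rceil$. We have $\log(\Lambda/\bar\Lambda)\le C\rho(A)$, and Lemma \ref{lem:rigid} applies.

\paragraph{Part (c).}
In a supercritical irreducible block model, w.h.p.\ all components have diameter $O(\log n)$ \cite[Theorem 3.16]{bjr}. The event that all diameters are less than $r$ can be read from the census. On this event the census determines $A$ up to isomorphism, and hence determines $Q_n(A)$. So $Q_n$ conditioned on the event belongs to $\cN(1,r)$. For large $C_1$, it is within $o(1)$ of $Q_n$ in total variation. $\square$

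\subsection*{Proof of lemmas}
Let $p_h(T)$ be the probability that a Galton--Watson tree with Poisson$(d)$ offspring, cut at depth $h$, is isomorphic to $T$. If $T$ has $I$ nodes at depth less than $h$, and $v(T)$ nodes in all, then
$$
p_h(T)=d^{v(T)-1}e^{-dI}/|\mathrm{Aut}(T)|.
$$
For trees with $n^{o(1)}$ nodes, under either $Q_n$ or $P_n$,
\begin{equation}\label{eq:local}
\Pp\{[A,1]_h=T,\ [A,2]_h=T',\text{ the balls are disjoint}\}=\{1+O(n^{-1+o(1)})\}\,p_h(T)p_h(T'),
\end{equation}
and likewise for one ball. To see this, count embeddings. Since all $d_a$ equal $d$, averaging the labels from the leaves inward gives a factor $d/n$ for each edge. Each outside node avoids $I$ given nodes with probability $1-Id/n+O(I^2/n^2)$.

\paragraph{Proof of Lemma \ref{lem:flex}.}
Let $\mathcal T$ be the set of rooted trees of depth at most $r$ with at most $(\log n)/100$ nodes, so that $|\mathcal T|\le n^{0.02}$. The size of the depth-$r$ Galton--Watson tree, divided by $d^r$, has an exponential moment bounded uniformly in $r$. This follows by iterating the offspring cumulant function $\theta\mapsto d(e^\theta-1)$. Since $d^r\le(\log n)^{1-\epsilon}$, for large $n$ we have
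$$
\sum_{T\notin\mathcal T}p_r(T)\le\delta_n:=\exp\{-(\log n)^{\epsilon/2}\}.
$$

Let $n_T$ count the nodes with $T_i=T$. Call a graph \emph{typical} if its maximum degree is at most $\log n$ and $\sum_{T\in\mathcal T}|n_T-np_r(T)|\le n^{0.9}$. By \eqref{eq:local}, each $n_T$ has mean $np_r(T)+O(n^{o(1)})$ and variance at most $n^{1+o(1)}$. So graphs are typical w.h.p.\ under both laws.

Call a count \emph{negligible} if it is at most $n\delta_n\exp\{O((\log\log n)^2)\}$. Such a count is $o(n/\log n)$. It stays negligible when multiplied by $(\log n)^{O(r)}$, which bounds the size of any ball of radius $O(r)$.

\emph{Rewiring $A$ toward $A'$.} Relabel $A$ so that $T_w(A)=T_w(A')\in\mathcal T$ for all but negligibly many $w$, and call these nodes \emph{agreeing}. The edges at an agreeing node are long and have the same multiset of types in both graphs. At most $n^{0.03}$ types arise in this way.

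Call a type \emph{frequent} if at least $\sqrt n$ long oriented edges of $A$ have it. Cut all long edges of $A$ with frequent types. For every edge of $A'$ that has a frequent type and two agreeing endpoints, join the corresponding stubs. This reproduces all but negligibly many edges of $A'$. The remaining stubs still pair off by label, and we join them arbitrarily subject to their labels.

The edge counts of $A$ and $A'$ differ negligibly, so the resulting multigraph differs negligibly from $A'$. Call a cycle \emph{short} if its length is at most $2r+1$. A short cycle either lies in $A'$ or uses an edge outside $A'$. In both cases together, only negligibly many edges lie on short cycles.

\emph{Removing short cycles.} We use the switching argument of Erd\H os and Sachs \cite{es}. Let $\ell$ be the least length of a cycle through a rejoined edge. Suppose $\ell\le2r+1$, and let $uv$ be a rejoined edge on such a cycle. Its type is frequent, so some rejoined edge $u'v'$ with the same stub labels lies at distance greater than $2r+1$ from it. Replace these two edges by $uv'$ and $u'v$.

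A short cycle through a new edge must use both new edges. It is then the merger of an old cycle through $uv$ and an old cycle through $u'v'$, so its length is at least $2\ell$. Hence the number of edges on short cycles does not increase. Also, the number of rejoined edges on cycles of length $\ell$ decreases, and no shorter cycle appears.

Working through $\ell=1,\dots,2r+1$ takes negligibly many switches and leaves every rejoined edge long. By Lemma \ref{lem:rewire}, the final graph has the census of $A$. $\square$

\paragraph{Proof of Lemma \ref{lem:rigid}.}
We use nodes with unique neighborhoods as anchors, as in shotgun assembly \cite{mr,djm}. Put $h=\lfloor(1+\epsilon/2)r_n\rfloor$. Call $w$ an \emph{anchor} if no other node has the same ball of radius $h+1$. The \emph{pieces} are the components left after deleting the anchors.

\emph{Reduction to large pieces.} Fix an integer $\ell$, and let $A'$ have the census of $A$. Relabel $A'$ so that $T_w(A')=T_w(A)$ for all $w$. An isomorphism between the two $r$-balls at $w$ preserves the $(h+1)$-balls of all nodes within distance $r-h-1$ of $w$, and so it fixes the anchors among them. For large $n$, this distance exceeds $\ell+1$.

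It follows that $A$ and $A'$ have the same edges between anchors. They also have the same number of pieces of each shape with at most $\ell$ nodes, where the shape includes the attachments to named anchors. Their total edge counts agree. So $\rho(A)$ is at most twice the number of edges of $A$ that meet pieces with more than $\ell$ nodes.

\emph{Deep trees are improbable.} Call a tree $T$ of depth $h$ \emph{rare} if $p_h(T)\le n^{-3}$. We claim that a Galton--Watson tree conditioned to reach depth $h$ is rare w.h.p. The formula for $p_h$ gives $p_h(T)\le\prod_v\{d\,p_{h-1}(T_v)\}$, where $T_v$ runs over the subtrees of the root's children. Let $z_j$ be the size of generation $j$. Iterating, for a fixed $h_0$,
$$
-\log p_h(T)\ \ge\sum_{v\text{ at depth }h-h_0}\{-\log p_{h_0}(T_v)\}-(z_1+\dots+z_{h-h_0})\log d.
$$
Given the first $h-h_0$ generations, the summands are i.i.d., and their mean is the entropy of $p_{h_0}$. This entropy tends to infinity with $h_0$, because it is at least the conditional entropy of the Poisson variable $z_{h_0}$ given $z_{h_0-1}$. Choose $h_0$ so that it exceeds $2+d\log d/(d-1)$.

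On survival, $z_j/d^j$ has a positive limit. By the law of large numbers, w.h.p.\ $-\log p_h(T)\ge z_{h-h_0}$, which is of order $(\log n)^{1+\epsilon/2}$. This proves the claim.

\emph{Most forks are anchors.} W.h.p.\ the maximum degree is at most $\log n$, so all balls considered have $n^{o(1)}$ nodes. Consider pairs of edges $wy$ and $w'y'$ with $w\ne w'$ such that, after deleting $w$ and $w'$, the $h$-balls of $y$ and $y'$ are disjoint copies of one rare tree. By \eqref{eq:local}, their expected number is at most
$$
Cn^2\sum_{T\text{ rare}}p_h(T)^2\le C/n.
$$
So w.h.p.\ there are none.

Now suppose that the ball of radius $3h+3$ at $w$ is a tree, and that three of the branches at $w$ are rare. Suppose also that some $w'\ne w$ has an isomorphic $(h+1)$-ball. If the two balls are disjoint, any rare branch and its image form a pair of the excluded kind. Otherwise both balls lie in the tree around $w$. At most one rare branch points toward $w'$, and at most one has an image pointing toward $w$. A third branch and its image are disjoint, which is again excluded. Hence $w$ is an anchor.

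Call a node a \emph{fork} if three of its branches reach depth $h$. By \eqref{eq:local} and the claim above, the expected number of forks that are not anchors is $o(n)$.

\emph{Pieces are small.} In the Galton--Watson tree, delete the nodes that have three infinite branches. If the root's component were infinite, it would contain a ray on which at most one node has an infinite side branch. Let $\chi$ be the extinction probability, so that $d\chi<1$. The expected number of paths of length $j$ from the root with this property is at most $jd^j\chi^{j-1}$, which tends to zero. So the root's component is almost surely finite.

By local convergence and the bounded second moment of the degrees, the expected number of edges meeting pieces with more than $\ell$ nodes is at most $\{\epsilon_\ell+o(1)\}n$, where $\epsilon_\ell\to0$ as $\ell\to\infty$. This proves the lemma. $\square$

\end{document}
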